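# The Value of Being the Learner in Convex Machine Learning with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, several data owners train a convex model, and one of them acts as the learner and keeps the result. The model need not hide the learner's records, but the learner's queries must. We determine how much this role is worth. Let $n$ be the total number of records, $\epsilon_1$ the learner's privacy budget, and $\epsilon_2\ge\epsilon_1$ the smallest budget of the other owners. The optimal excess fitness cost is $1/(n\bar\epsilon)$ for convex costs and $1/(n\bar\epsilon)^2$ for strongly convex costs, where $\bar\epsilon$ is a weighted geometric mean of the two budgets. For general losses in a fixed dimension $p\ge3$, the weight of $\epsilon_2$ is $2/p$ and $1/p$, respectively, and the bounds match up to constants. For records of bounded bit length and large $n$, the weights are $1/2$ and $1/3$, up to factors polynomial in the dimension, the bit length, the number of owners, and $\log n$. The weight $1/3$ is optimal already for the linear support vector machine. The lower bounds allow arbitrary interaction.

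## I. Introduction

### A. Motivation and Contributions

A hospital or a bank may want a model, for internal use, trained on its own records together with those of other institutions. Wu, Farokhi, Smith, and Kaafar [1] forecast the outcome of such collaborations under differential privacy (DP). Their forecast for the excess fitness cost is proportional to $n^{-2}\sum_\ell\epsilon_\ell^{-2}$ for smooth strongly convex costs, and to its square root for convex costs. The most conservative owner therefore dominates the error.

The discussion in [1] offers a way out. An owner can become the learner and treat its own budget as infinite, since nobody else receives the model. However, gradient queries carry the current iterate. By pooling their responses and subtracting two consecutive iterates, the other owners can recover the learner's exact gradient. With two owners, no pooling is needed.

This raises the question studied here: *if the learner's queries must be private, how much of its term can be removed from the forecast?*

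The answer is that $\epsilon_1$ is replaced by the following effective budget $\bar\epsilon$.

| Losses | Convex: excess $1/(n\bar\epsilon)$ | Strongly convex: excess $1/(n\bar\epsilon)^2$ |
|---|---|---|
| Arbitrary, fixed $p\ge3$ | $\epsilon_1^{1-2/p}\epsilon_2^{2/p}$ | $\epsilon_1^{1-1/p}\epsilon_2^{1/p}$ |
| Records of $b$ bits | $\epsilon_1^{1/2}\epsilon_2^{1/2}$ | $\epsilon_1^{2/3}\epsilon_2^{1/3}$ |

The second row suppresses factors polynomial in $p$, $b$, $\log n$, and the number of owners. It is tight once $p$ and $b$ are logarithmic in $\epsilon_2/\epsilon_1$. Its last entry applies when $(n\epsilon_1)^4\ge n\epsilon_2$; otherwise the optimal excess is $1/(n\epsilon_2)$.

Our contributions are as follows.

- We give two protocols attaining these rates without smoothness assumptions; see Theorems 2 and 3.
- We prove that the first row is optimal up to constants. The strongly convex lower bound uses a smooth cost with condition number three, so the learner's term cannot be dropped even under the strongest assumptions of [1]; see Theorem 4.
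- We prove that the exponents in the second row are optimal for the hinge loss; see Theorem 5.
- For convex costs, we identify the dimensions in which the learner's term does disappear: $p=1$ and, up to logarithms, $p=2$.

### B. Related Work

**Private learning across data owners.** Optimal rates are known for a trusted curator [2] and, under approximate DP, for an untrusted server [3], [4]. Unequal budgets are treated in [5]. In these works the output is private with respect to every owner. For our objective, that requirement forces the rate determined by $\epsilon_1$ [2]. Joint DP [6] lets an owner's model depend freely on its own data, but it constrains the outputs of the computation rather than the messages that implement it.

**Hidden queries and two-party privacy.** Xu, Xu, and Yang [7] count the queries needed to hide a minimizer from an eavesdropper. Their oracle has no privacy budget. Our protocol model is that of McGregor et al. [8]. Haghifam et al. [9] use it, together with private cutting planes, to test whether two datasets admit a common classifier. We know of no earlier minimax rates for a private learner that keeps the model.

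**One-shot release.** The learner can stay silent if the others release answers to all possible queries [10]. Fitzsimons [11] established the square-root rate for such releases under pure DP, which gives convex excess about $(n\epsilon_2)^{-1/2}$. Our rate $1/(n\sqrt{\epsilon_1\epsilon_2})$ improves polynomially on both this and $1/(n\epsilon_1)$ when $1/n\ll\epsilon_1\ll\epsilon_2$. Release with relative error was studied by Ghazi et al. [12].

**Borrowed techniques.** Our two release lemmas are tools, proved here for completeness. They use the exponential mechanism [13] with a distance-to-dataset score [14] at several scales; compare the chaining in [15]. Rounding sublevel sets is classical [16], accuracy certificates come from [17], and localization by strong convexity appears in [2]. The lower bounds use packing [18] and linear reconstruction [19].

### C. Paper Organization

Section II describes the model and the protocols. Section III predicts their performance, and Section IV gives matching lower bounds. Section V discusses limitations. Proofs are in the appendices.

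## II. Training Algorithms for a Learner That Owns Private Data

### A. Setup

There are $N\ge2$ owners. Owner $\ell$ holds a list $D_\ell$ of $n_\ell$ records from a set $\mathcal Z$. The sizes are public, and $n=\sum_\ell n_\ell$. Owner 1 is the *learner* and the others are *helpers*. On $\Theta=[-1,1]^p$, the fitness cost is
$$f(\theta)=g_1(\theta)+\frac1n\sum_{\ell=1}^N\sum_{z\in D_\ell}g_2(\theta;z),$$
where $g_1$ and $g_2$ are public. Write $f=\sum_\ell f_\ell$, where $f_\ell$ collects owner $\ell$'s terms and $f_1$ includes $g_1$. Let $\theta^*$ be a minimizer and $f^*=f(\theta^*)$. We write $|\cdot|$ for the Euclidean norm and $B$ for its unit ball.

**Assumption 1.** The functions $g_1$ and $g_2(\cdot;z)$ are convex. At each point of $\Theta$, they have subgradients of $\ell_1$-norm at most $p$ and $1$, respectively.

We call this the *convex case*. In the *strongly convex case*, $f$ is also 1-strongly convex, as it is when $g_1(\theta)=|\theta|^2/2$.

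In a protocol, each message depends on the sender's data, its private coins, and the messages it has seen. The transcript $\Pi$ contains all messages and public coins. The learner's output $\hat\theta$ is not part of $\Pi$. We take $\hat\theta$ to be a randomized function of $(D_1,\Pi)$. This loses no generality, because the law of the learner's coins given $(D_1,\Pi)$ does not depend on the other datasets.

**Definition 1 (Private protocol).** A protocol is private if, for every $\ell$ and all datasets, replacing one record of $D_\ell$ changes the probability of any event concerning $\Pi$ by a factor of at most $e^{\epsilon_\ell}$.

**Assumption 2.** $1/n_1\le\epsilon_1\le\epsilon_2\le1$, and $\epsilon_\ell\ge\epsilon_2$ for all $\ell\ge2$.

Thus the learner is the most conservative owner. Otherwise, deleting its term changes the forecast of [1] by at most a factor of two. Throughout,
$$r=\frac1{n\epsilon_1},\qquad M=\frac{\epsilon_2}{\epsilon_1}.$$

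**Remark 1 (Silent learner).** If $\epsilon_1<1/n_1\le\epsilon_2$, including $\epsilon_1=0$, all results hold with $1/n_1$ in place of $\epsilon_1$. The learner then computes its messages from a fixed dummy dataset, which causes an error within the tolerance allowed for its Laplace noise. The lower bounds carry over by monotonicity.

### B. Algorithms

Both protocols first solve the problem in public, as accurately as $\epsilon_1$ permits. The helpers then describe their costs near all models that remain plausible, and the learner finishes alone with its exact data. If a step is undefined, the protocol stops and returns $0$.

**Algorithm 1 (arbitrary losses).** Given $\beta\in(0,1)$, let $k=C_{p,N}\ln(2/\beta)/\epsilon_1$ for a large enough constant $C_{p,N}$. Set $\omega=2\sqrt p\,k/n$ in the convex case and $\omega=8k^2/n^2$ in the strongly convex case. Let $\Lambda=21p$, and let $I\ge0$ be the least integer with $2^I\omega\ge2(p+1)$.

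1. Start with the ellipsoid $c+AB$, where $c=0$ and $A$ is the identity.
2. For $j=I,\dots,0$:
   - Put $U=\{u:|u|\le\Lambda,\ c+Au\in\Theta\}$ and $F_\ell(u)=(f_\ell(c+Au)-f_\ell(c))/(2^j\omega)$.
   - Each owner reports $F_\ell$ on the grid $U\cap(32p)^{-1}\mathbb Z^p$, using the Laplace mechanism with budget $2^{-j/4}\epsilon_\ell/16$.
   - If $j>0$, let $P$ be the convex hull of the grid points whose summed report is within $1/4$ of the smallest. Replace $c+AB$ by the largest ellipsoid inside $c+AP$.
3. Each helper sends the synopsis $\hat F_\ell$ of Lemma 1 (Appendix B), using budget $\epsilon_2/2$.
4. The learner finds a minimizer $\hat u$ of $F_1+\sum_{\ell\ge2}\hat F_\ell$ on $U$. It keeps $\hat\theta=c+A\hat u/(1+2N\delta)$, with $\delta$ as in Lemma 1.

The contraction in the last step moves the model away from steep parts of a helper's cost, which a synopsis locates only approximately.

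The second protocol subtracts from each loss an affine minorant. The residuals are nonnegative and have a small sum near the optimum, so they can be released accurately. Fix a public choice of subgradients $\xi_z(\theta)$ of $g_2(\cdot;z)$ satisfying Assumption 1, and likewise for $g_1$. Let $\xi_f$ be the resulting subgradient of $f$.

**Algorithm 2 (finite $\mathcal Z$).** Set
$$T=\lceil3p\ln n\rceil,\quad J=\lceil\log_2n\rceil+1,\quad \eta=4NpTJ\,r\ln(NpTJn^2),\quad \omega_1=2\eta+\frac{2(p+1+\eta)}n.$$

1. Start with $R=1$ and $\Theta'=\Theta$.
2. Starting from the body $\Theta'$, make $T$ cuts. At step $t$, let $\theta_t$ be the centroid of the current body. Each owner reports its part of $\xi_f(\theta_t)$ with Laplace noise of scale $4TJ/(n\epsilon_\ell)$. With $v_t$ the sum of the reports, retain the points satisfying $v_t^\top(\theta-\theta_t)\le0$.
3. Choose a probability vector $\lambda$ minimizing $\max_{\theta\in\Theta'}\sum_t\lambda_tv_t^\top(\theta_t-\theta)$.
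4. In the strongly convex case, if $R\ge8\omega_1$, halve $R$, set $\Theta'=\Theta\cap(\sum_t\lambda_t\theta_t+[-R,R]^p)$, and return to step 2.
5. Define
$$l_z(\theta)=\sum_t\lambda_t\big[g_2(\theta_t;z)+\xi_z(\theta_t)^\top(\theta-\theta_t)\big],\qquad \phi_z=g_2(\cdot;z)-l_z.$$
Take a grid $\mathcal G\subset\Theta'$ of $\ell_\infty$ covering radius at most $n^{-2}$ and size $n^{O(p)}$. For distinct $\theta,\theta'\in\mathcal G$, let
$$q_{\theta,\theta'}(z)=\frac{\max\{0,\phi_z(\theta)-\phi_z(\theta')\}}{2\|\theta-\theta'\|_\infty}\in[0,1].$$
6. Each helper sends a Laplace estimate $s_\ell$ of $\sum_{z\in D_\ell}\nabla l_z$. It also sends a synthetic dataset $\hat D_\ell$ for these queries, using Lemma 2 (Appendix C). Each message has budget $\epsilon_2/4$.
7. The learner keeps a minimizer over $\mathcal G$ of
$$\hat f(\theta)=f_1(\theta)+\frac1n\sum_{\ell\ge2}\Big[s_\ell^\top\theta+\sum_{z\in\hat D_\ell}\phi_z(\theta)\Big].$$

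**Theorem 1.** Algorithms 1 and 2 are private.

*Proof.* See Appendix A. ∎

## III. Predicting the Performance of the Learner's Model

Let $\tau_p(M)=M^{-2/p}$ for $p\ge3$, $\tau_2(M)=\ln^2(2M)/M$, and $\tau_1(M)=1/M$.

**Theorem 2.** There is a constant $C$, depending only on $p$ and $N$, such that with probability at least $1-\beta$ Algorithm 1 satisfies
$$f(\hat\theta)-f^*\le\begin{cases}C\ln(2/\beta)\,r\,\tau_p(M)&\text{in the convex case},\\ C\ln^2(2/\beta)\,r^2\,\tau_p(M)&\text{in the strongly convex case}.\end{cases}$$

*Proof.* See Appendix B. ∎

There is no factor $\log n$, so the gain over a published model persists when the budgets are fixed and the datasets grow. Since $r/M=1/(n\epsilon_2)$, the convex bound is independent of $\epsilon_1$ for $p=1$, and depends on it only logarithmically for $p=2$.

This gain fades as $p$ increases. For records of bounded length, the exponent does not. Below, $O^*$ hides a factor polynomial in $N$, $p$, $b$, and $\ln n$.

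**Theorem 3.** If $|\mathcal Z|\le2^b$, Algorithm 2 satisfies
$$\mathbb E f(\hat\theta)-f^*=\begin{cases}O^*\big(rM^{-1/2}\big)&\text{in the convex case},\\ O^*\big(\min\{r^2M^{-2/3},\,1/(n\epsilon_2)\}\big)&\text{in the strongly convex case}.\end{cases}$$

*Proof.* See Appendix C. ∎

## IV. Validation of the Predictions by Lower Bounds

In both theorems below, the instance $(\mathcal Z,g_1,g_2)$ is fixed first, and the protocol may be tailored to it.

### A. General Losses

**Theorem 4.** Suppose $n_2\ge1/\epsilon_1$. There is a convex instance on which every private protocol has, for some datasets,
$$\mathbb P\{f(\hat\theta)-f^*\ge c_p\,rM^{-2/p}\}\ge1/20,$$
where $c_p>0$ depends only on $p$. The same holds with $r^2$ in place of $r$ for an instance in which $f$ is 1-strongly convex and has a 3-Lipschitz gradient.

*Proof.* See Appendix D. ∎

For $p\ge3$ and any fixed $\beta<1/20$, Theorems 2 and 4 match up to constants.

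### B. Support Vector Machines

Let $z$ be a feature vector multiplied by its label, with $\|z\|_1\le1$, and take
$$g_2(\theta;z)=\max\{0,\tfrac1{64}-z^\top\theta\}.\tag{1}$$
With $g_1(\theta)=|\theta|^2/2$, this is a rescaling of the linear support vector machine with a constant regularization parameter.

**Theorem 5.** There are absolute constants $c,M_0>0$ with the following property. Suppose $M\ge M_0$, $p\ge2\log_2M$, and $n_2\ge n/2$. There are instances with loss (1) and $|\mathcal Z|\le2^p$ on which every private protocol has, for some datasets,
$$\mathbb E f(\hat\theta)-f^*\ge\frac c{\ln^7M}\times\begin{cases}rM^{-1/2}&\text{for a convex quadratic }g_1,\\ \min\{r^2M^{-2/3},\,1/(n\epsilon_2)\}&\text{for }g_1(\theta)=|\theta|^2/2.\end{cases}$$

*Proof.* See Appendix E. ∎

## V. Discussions, Conclusions, and Future Research

Keeping the model lets a conservative owner replace its budget by a weighted geometric mean of its own and its helpers' budgets. In the worst case, no protocol does better. The lower bounds share one cause: a helper cannot tell which of many nearby models the learner needs, so its budget must serve all of them.

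Particular losses can be easier. For least squares, the helpers can send noisy sufficient statistics while the learner sends nothing. Our lower bounds also concern information-theoretic privacy against all other owners jointly, and do not apply to cryptographic protocols.

Several questions remain.

- Both algorithms search exponentially large sets, and the constant in Theorem 2 grows at least exponentially with $p$. We have not optimized the dependence on $N$ or run experiments.
- For $p=2$, Theorems 2 and 4 differ by $\ln^2(2M)$. For strongly convex costs with $p=1$, they differ by $M$.
- The optimal exponent for support vector machines with $p\ll\log M$ is open.

## Appendix A: Proof of Theorem 1

Lemmas 1 and 2 access the data only through the following *selection step*. Let $d$ be the Hamming distance between datasets of equal size. Let $(H_y)_{y\in Y}$ be a finite public family of sets of datasets, with empty sets discarded. Choose $y$ with probability proportional to $\exp(-\epsilon'd(D,H_y)/2)$.

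The score has sensitivity one, so this step is $\epsilon'$-DP [13]. If $D$ belongs to some $H_y$, the normalizing sum is at least one. A union bound then shows that, with probability at least $1-e^{-t}$, the chosen $y$ satisfies
$$d(D,H_y)\le\frac2{\epsilon'}(\ln|Y|+t).\tag{2}$$

In Algorithm 1, each grid value has sensitivity at most $2\Lambda\|A\|/(n2^j\omega)$, which is a public quantity. Step 2 spends at most $\epsilon_\ell\sum_{j\ge0}2^{-j/4}/16<\epsilon_\ell/2$.

In Algorithm 2, step 2 runs at most $J$ times, because $\omega_1\ge1/n$. Each of the at most $TJ$ reports has $\ell_1$-sensitivity $2/n$, so together they spend at most $\epsilon_\ell/2$.

In either algorithm, a helper spends a further $\epsilon_2/2\le\epsilon_\ell/2$. All queries and stopping decisions are functions of earlier messages, and the final step sends nothing. Adaptive composition [20] completes the proof. ∎

## Appendix B: Proof of Theorem 2

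Constants $C$ in this appendix depend only on $p$ and $N$.

**Step 1: Rounding a sublevel set.** Let $S(w)=\{\theta\in\Theta:f(\theta)\le f^*+w\}$. Its diameter is at most $\varrho(w)$, where $\varrho(w)=2\sqrt p$ in the convex case and $\varrho(w)=\sqrt{8w}$ in the strongly convex case. In both cases, $k=n\omega/\varrho(\omega)$. We show that, at level $j$,
$$c+AB\subseteq S(2^j\omega)\subseteq c+\Lambda AB.\tag{3}$$
This holds at $j=I$, where the sublevel set is $\Theta$.

Under (3), $\|A\|\le2^{j/2}\varrho(\omega)$. The grid has at most $C$ points, so the Laplace scale at level $j$ is at most $C2^{-j/4}/(k\epsilon_1)$. The probability that some report at this level errs by more than $1/(64N)$ is therefore at most $C\exp(-2^{j/4}k\epsilon_1/C)$. By the choice of $k$, these probabilities sum to at most $\beta/2$. Assume that no such error occurs.

Suppose (3) holds at $j>0$. Let $F=\sum_\ell F_\ell$, let $u^*=A^{-1}(\theta^*-c)$, and put $S_t=\{u\in U:F(u)\le F(u^*)+t\}$. For $t\le1$, convexity gives $(1-t)u^*+tB\subseteq S_t$. Grid cells have diameter at most $1/32$, so $S_{1/32}$ contains a grid point. Summed reports err by at most $1/64$. Hence $P\subseteq S_{1/2}$, and $P$ contains every grid point of $S_{1/8}$.

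Let $u_0=\frac78u^*$, so that $u_0+B/8\subseteq S_{1/8}$. For $u\in S_{1/8}$, the ball of radius $1/16$ about $(u_0+u)/2$ lies in $S_{1/8}$. It contains a grid cell containing its center, so $(u_0+u)/2\in P$. In particular, $u_0\in P$.

Let $c'+A'B$ be the largest ellipsoid in $P$, and let $\nu(u)=|A'^{-1}(u-c')|$. John's theorem gives $\nu\le p$ on $P$. Thus $\nu\le3p$ on $S_{1/8}$. If $u\in S_{1/2}$, then $(3u^*+u)/4\in S_{1/8}$, so $\nu(u)\le4(3p)+3(3p)=\Lambda$. This proves (3) at level $j-1$.

**Step 2: Bounded subgradients at the optimum.** From now on $j=0$. The optimality condition at $u^*$ gives vectors $\xi_\ell$ with $\sum_\ell\xi_\ell=0$ and
$$\Delta_\ell(u):=F_\ell(u)-F_\ell(u^*)-\xi_\ell^\top(u-u^*)\ge0\qquad(u\in U).$$
Here the normal vector of $U$ is absorbed into $\xi_1$. Since $\sum_\ell\Delta_\ell=F-F(u^*)$, (3) gives $0\le\Delta_\ell\le1$ on $B$.

Let $s_\ell$ be the vector of helper $\ell$'s reports at the standard basis vectors $e_1,\dots,e_p$. Subtract $s_\ell^\top u$ from $F_\ell$ and add it to $F_1$, adjusting the $\xi_\ell$ accordingly. This changes neither $F$ nor any $\Delta_\ell$. The helper adds this public linear function back when it sends its synopsis.

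Now $F_\ell(0)=0$ and $|F_\ell(e_i)|\le1$ for $\ell\ge2$. From $F_\ell(e_i)=\xi_{\ell,i}+\Delta_\ell(e_i)-\Delta_\ell(0)$, we obtain
$$|\xi_\ell|\le2\sqrt p\qquad(\ell\ge2).\tag{4}$$

**Step 3: The synopsis.** Define $\mathcal E_\Gamma H(u)=\min_{v\in U}\{H(v)+\Gamma|u-v|\}$. This function is $\Gamma$-Lipschitz, is at most $H$ on $U$, and is convex if $H$ is. The operator $\mathcal E_\Gamma$ does not increase sup-norm distances.

**Lemma 1.** In the setting above, a helper can release an $(\epsilon_2/2)$-DP continuous function $\hat F_\ell$ such that, with probability at least $1-\beta/(2N)$,
$$\mathcal E_{2\sqrt p+1}F_\ell-\delta\le\hat F_\ell\le F_\ell+\delta\quad\text{on }U,$$
where $\delta\le C\tau_p(M)$ is public.

*Proof.* Let $D=D_\ell$, and write $F_{D'}$ for the function $F_\ell$ computed from a dataset $D'$, with $s_\ell$ fixed. Let $\mathcal K$ be the set of convex 1-Lipschitz functions on $U$ that vanish at $0$. Since $\|A\|\le\varrho(\omega)$, each record contributes an element of $\mathcal K/k$. Hence
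$$d(D,D')\le tk\quad\Longrightarrow\quad F_{D'}-F_D\in t(\mathcal K-\mathcal K).\tag{5}$$

Let $\Gamma=2\sqrt p+5$. Let $\mathcal K_0$ be the set of convex $\Gamma$-Lipschitz functions on $U$ whose value at $0$ lies in $[-1,0]$. By (4), $0\ge\mathcal E_\Gamma F_D(0)\ge-\Delta_\ell(0)\ge-1$, so $\mathcal E_\Gamma F_D\in\mathcal K_0$.

Bronshtein's theorem [21] states that uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^p$ have sup-norm $\alpha$-nets of logarithmic size $O(\alpha^{-p/2})$. Our functions extend to $[-\Lambda,\Lambda]^p$ by the envelope formula. So, for each $m>0$, both $\mathcal K_0$ and $\mathcal K-\mathcal K$ contain nets of size at most $e^m$ and radius $Cm^{-2/p}$.

Put $L=\lfloor\log_2M\rfloor$. For $0\le i\le L$, define
$$a_i=\frac1{16}\Big(2^{-i/4}+2^{-(L-i)/4}+\frac1{L+1}\Big),\qquad m_i=\frac{a_i\epsilon_2k2^{-i}}8,\qquad \delta_i=C\sum_{i'\le i}2^{-i'}m_{i'}^{-2/p}.$$
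Selection $i$ uses budget $a_i\epsilon_2/2$ and at most $e^{m_i}$ candidates. Note that $\sum_ia_i\le1$. If some candidate set contains $D$, then (2) gives distance at most $2^{-i}k$, except with probability $e^{-m_i}$.

We construct public functions $G$ and $h_i$ such that some dataset $D^{(i)}$ satisfies
$$d(D,D^{(i)})\le2^{-i}k,\qquad \|\mathcal E_\Gamma(F_{D^{(i)}}+h_i)-G\|_\infty\le\delta_i.\tag{6}$$
For $i=0$, take $h_0=0$. Select $G$ from the net of $\mathcal K_0$, using the sets $\{D':\|\mathcal E_\Gamma F_{D'}-G\|_\infty\le\delta_0\}$.

For $i\ge1$, select $h$ from the net of $2^{1-i}(\mathcal K-\mathcal K)$, using the sets
$$\{D':\|\mathcal E_\Gamma(F_{D'}+h_{i-1}+h)-G\|_\infty\le\delta_i\},$$
and put $h_i=h_{i-1}+h$. By (5), some candidate $h$ is within $\delta_i-\delta_{i-1}$ of $F_{D^{(i-1)}}-F_D$. Its set contains $D$, which proves (6). Since $m_i\ge2^{3(L-i)/4}k\epsilon_1/128$, the total failure probability is at most $\beta/(2N)$.

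Let $\delta=\delta_L+2\Lambda2^{-L}$ and $\hat F_\ell=G-h_L$. By (5) and (6), $\hat F_\ell$ is within $\delta$ of $\mathcal E_\Gamma(F_D+h_L)-h_L$. As $h_L$ is 4-Lipschitz, this last function lies between $\mathcal E_{\Gamma-4}F_D$ and $F_D$.

Finally, $m_i\ge a_i2^{L-i}/8$. We bound $a_i$ below by its first term for $p\ge3$, its second for $p=1$, and its third for $p=2$. The resulting bounds on $\delta_L$ are, respectively,
$$C2^{-2L/p}\sum_i2^{-i(1-5/(2p))},\qquad C2^{-L}\sum_i2^{-(L-i)/2},\qquad C(L+1)^22^{-L}.$$
Each is $O(\tau_p(M))$, as is $2^{-L}$. ∎

**Step 4: The learner's output.** Assume that all synopses succeed, and put $t=2N\delta$. Let $u_1=\hat u$. For $\ell\ge2$, let $u_\ell$ attain the minimum defining $\mathcal E_{2\sqrt p+1}F_\ell(\hat u)$. By (4), $\sum_\ell\xi_\ell=0$, and Lemma 1,
$$F(u^*)+\sum_\ell\big(\Delta_\ell(u_\ell)+|\hat u-u_\ell|\big)\le F_1(\hat u)+\sum_{\ell\ge2}\mathcal E_{2\sqrt p+1}F_\ell(\hat u)\le F(u^*)+t.$$
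In particular, $(\hat u-u_\ell)/t\in B$. Since
$$\frac{\hat u}{1+t}=\frac1{1+t}\,u_\ell+\frac t{1+t}\cdot\frac{\hat u-u_\ell}t,$$
convexity gives $\Delta_\ell(\hat u/(1+t))\le\Delta_\ell(u_\ell)+t$. Summing over $\ell$ yields $f(\hat\theta)-f^*\le(N+1)t\omega$. Substituting $t$ and $\omega$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

For a dataset $D$ and a function $q$, write $D(q)=\sum_{z\in D}q(z)$. Constants $C$ here are absolute.

**Lemma 2.** Let $|\mathcal Z|\le2^b$, let $Q$ be a finite set of maps $\mathcal Z\to[0,1]$, and let $\epsilon\le1$. For datasets of a public size at most $n$, there is an $\epsilon$-DP mechanism whose output $\hat D$ satisfies, with probability at least $1-n^{-2}$,
$$|\hat D(q)-D(q)|\le C\big(\sqrt{\gamma D(q)}+\gamma\big)\qquad(q\in Q),$$
where $\gamma=O(\epsilon^{-1}(b+\ln n)\ln(8|Q|)\ln^4(2n))$.

*Proof.* We make $J=\lceil\log_2n\rceil+1$ passes, each with at most $J$ selections. A selection has budget $\epsilon'=\epsilon/J^2$ and failure probability $\beta'=(nJ)^{-2}$. Let $w=32\ln(3|\mathcal Z|/\beta')/\epsilon'$.

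A pass starts with public bounds $u(q)\ge D(q)$, initially $u(q)=n$. Call a dataset of the given size *admissible* if it obeys these bounds. Put
$$\zeta(q)=C\Big(\sqrt{w\,u(q)\ln(8|Q|)}+w\ln(8|Q|)\Big).$$
We maintain a public vector $a_j\in\mathbb R^Q$ such that some admissible $D^{(j)}$ satisfies
$$d(D,D^{(j)})\le k_j:=n2^{-j},\qquad |D^{(j)}(q)-a_j(q)|\le j\zeta(q)\quad(q\in Q).$$
For $a_0$, use the answers of a publicly chosen admissible dataset.

Suppose $k_j\ge w$. The difference $D-D^{(j)}$ consists of at most $2k_j$ signed records, over which $q$ sums to at most $2u(q)$. Keep each independently with probability $1/w$ and give it weight $w$. By Bernstein's inequality, with probability at least $3/4$ this sample approximates $D(q)-D^{(j)}(q)$ within $\zeta(q)$ for all $q$. By Markov's inequality, with probability at least $1/2$ it has at most $4k_j/w$ records. So a sample with both properties exists.

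As candidates for $a_{j+1}$, take $a_j$ plus the weighted answers of any signed list of at most $4k_j/w$ records. There are at most $(3|\mathcal Z|)^{4k_j/w}$ candidates. Associate with each the admissible datasets whose answers are within $(j+1)\zeta$ of it. One of these sets contains $D$. By (2), selection returns a candidate at distance at most $k_j/4+w/16\le k_{j+1}$, as required.

The pass ends when $k_j<w$. Its final vector $a$ then satisfies
$$|a(q)-D(q)|\le e(q):=\sqrt{\gamma u(q)}+\gamma,\qquad \gamma=CJ^2w\ln(8|Q|).$$
The next pass uses the valid bounds $a(q)+e(q)\le D(q)+u(q)/2+4\gamma$. In the last pass, therefore, $u(q)\le2D(q)+8\gamma+1$. Output a publicly chosen dataset whose answers are within $e$ of the final $a$. One exists because $D$ qualifies, and its error is at most $2e(q)$. ∎

**The certificate.** With probability at least $1-n^{-2}$, every cut satisfies $\|v_t-\xi_f(\theta_t)\|_1\le\eta$. Assume this.

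By Grünbaum's theorem [22], a cut through the centroid retains at most a fraction $1-1/e$ of a convex body's volume. After $T$ cuts, less than a fraction $n^{-p}$ of $\Theta'$ remains. For any $\theta\in\Theta'$, some point of $\theta+(\Theta'-\theta)/n$ has therefore been removed. Since $\Theta'$ has $\ell_\infty$-diameter at most $2R$,
$$\min_tv_t^\top(\theta_t-\theta)\le2R(p+1+\eta)/n.$$
The minimax theorem and the bound on the noise now give
$$\sum_t\lambda_t\xi_f(\theta_t)^\top(\theta_t-\theta)\le R\omega_1\qquad(\theta\in\Theta').\tag{7}$$

If $\theta^*\in\Theta'$, then (7) shows that $\sum_t\lambda_t\theta_t$ has excess at most $R\omega_1$. In the strongly convex case, this point is within $\sqrt{2R\omega_1}$ of $\theta^*$, which is at most $R/2$ when $R\ge8\omega_1$. Thus every box contains $\theta^*$. For the last box, $\omega:=R\omega_1$ is $O^*(r)$ in the convex case and $O^*(r^2)$ in the strongly convex case.

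By (7), the $\lambda$-average of the tangents of $f$ at the points $\theta_t$ is at least $f^*-\omega$ on $\Theta'$. Every summand of $f$ dominates its own averaged tangent. Hence $\phi_z\ge0$ and
$$\frac1n\sum_{z\in D_\ell}\phi_z(\theta)\le f(\theta)-f^*+\omega\qquad(\theta\in\Theta').\tag{8}$$

**The excess.** Let $\theta^\circ$ minimize $f$ on $\mathcal G$, so that $f(\theta^\circ)-f^*\le(p+1)/n^2$. Put $\Delta=f(\hat\theta)-f^*$ and $\rho=\|\hat\theta-\theta^\circ\|_\infty$. We may assume $\rho>0$. Both points have excess at most $\Delta$. By (8), the two queries $q_{\hat\theta,\theta^\circ}$ and $q_{\theta^\circ,\hat\theta}$ satisfy
$$D_\ell(q)\le n\min\{1,(\Delta+\omega)/\rho\}.$$

Their difference, multiplied by $2\rho$, is $\phi_z(\hat\theta)-\phi_z(\theta^\circ)$. Apply Lemma 2, with $\ln|Q|=O(p\ln n)$, and a Laplace tail bound for the vectors $s_\ell$. Since $\hat f(\hat\theta)\le\hat f(\theta^\circ)$, except with probability $O(N/n^2)$ we have
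$$\Delta\le\frac{p+1}{n^2}+\sigma\rho+\min\Big\{\rho\sqrt\sigma,\ \sqrt{\sigma\rho(\Delta+\omega)}\Big\},\qquad \sigma=O^*\Big(\frac1{n\epsilon_2}\Big).$$

In the convex case $\rho\le2$, which gives $\Delta\le C(p/n^2+\sigma+\sqrt{\sigma\omega})$. In the strongly convex case $\rho\le\sqrt{8\Delta}$, which gives
$$\Delta\le C\big(p/n^2+\sigma^2+\min\{\sigma,(\sigma\omega)^{2/3}\}\big).$$
Since $\sigma=O^*(r/M)$ and $1/n\le r/M\le1$, these are the claimed bounds. Failure events add $O(Np/n^2)$ to the expectation. ∎

## Appendix D: Proof of Theorem 4

Both lower bounds use the fact that one transcript must serve many learner datasets.

**Lemma 3.** Suppose the datasets $D_1^i$ pairwise differ in at most $1/\epsilon_1$ records. Fix an index $i_0$ and the helpers' datasets. Let $\Pi$ be the transcript when the learner holds $D_1^{i_0}$, and let $\hat\theta_i$ be the output rule applied to $(D_1^i,\Pi)$. Then, for every nonnegative function $\varphi$, the actual output $\hat\theta$ on $D_1^i$ satisfies
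$$\mathbb E\varphi(\hat\theta)\ge e^{-1}\,\mathbb E\varphi(\hat\theta_i).$$

*Proof.* By group privacy, the transcript law under $D_1^i$ is at least $e^{-1}$ times the law under $D_1^{i_0}$. Apply the same output rule to both. ∎

**The instance.** Choose a smooth function $\psi$ supported in $(-\frac12,\frac12)^p$, with $\|\nabla\psi\|_1\le1$ and $\|\nabla^2\psi\|\le1$, such that $\psi(u)=c_0e_1^\top u$ for $|u|\le1/4$. This is possible for a small $c_0\in(0,1/4]$ depending on $p$.

Let $a=1/\lceil(16M)^{1/p}\rceil$. Tile $[-\frac12,\frac12]^p$ with $m=a^{-p}\ge16M$ cubes of side $a$ and centers $u^i$. Let $H(t)=t^2/2$ for $|t|\le1$, and $H(t)=|t|-1/2$ otherwise. For $s\in\{\pm1\}^m$, define
$$\Phi_s(u)=\sum_{j=1}^pH(u_j)+a^2\sum_{i=1}^ms_i\,\psi\Big(\frac{u-u^i}a\Big).$$
This function is convex, its gradient is 2-Lipschitz, and $\|\nabla\Phi_s\|_1\le2p$.

Let $k=\lfloor1/\epsilon_1\rfloor$, $\mu=k/(2pn)$, and $\rho\in\{1,\mu\}$. Owner 2 holds $k$ records with loss $\rho\Phi_s(\theta/\rho)/(2p)$. The dataset $D_1^i$ has $k$ records with loss $-\theta^\top u^i/p$. All other records have zero loss, and $g_1(\theta)=\mu|\theta|^2/(2\rho)$. Assumption 1 holds, and
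$$f(\rho u)=\mu\rho\big(|u|^2/2+\Phi_s(u)-2u^\top u^i\big).$$

The bracket is 1-strongly convex, and its gradient vanishes at $u^i-(ac_0s_i/2)e_1$. Given a model $\theta$, guess $s_i$ to be the sign of $e_1^\top(u^i-\theta/\rho)$. A wrong guess implies excess at least $\mu\rho a^2c_0^2/8$.

**Many guesses are wrong.** Draw $s$ uniformly, and form all $m$ guesses from the models $\hat\theta_i$ of Lemma 3. For every $s$, the transcript law is at most $e^{k\epsilon_2}\le e^M$ times the law under one fixed sign vector. Under that reference law, the guesses are independent of $s$. By Hoeffding's inequality, the probability that at least $3m/4$ guesses are right is thus at most $e^Me^{-m/8}\le e^{-1}$.

The expected fraction of wrong guesses is at least $(1-e^{-1})/4$. By Lemma 3, for some $(i,s)$ the actual output gives a wrong guess with probability at least $(1-e^{-1})/(4e)>1/20$.

Taking $\rho=1$ proves the convex bound. Taking $\rho=\mu$ makes $f$ 1-strongly convex with a 3-Lipschitz gradient, and proves the other bound. ∎

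## Appendix E: Proof of Theorem 5

Constants here are absolute, and $M$ is sufficiently large.

In the strongly convex case, we may assume $n\epsilon_2\ge M^{4/3}$, which is equivalent to $r^2M^{-2/3}\le1/(n\epsilon_2)$. Otherwise, increase $\epsilon_1$ until equality holds. The protocol remains private, the new budget ratio lies in $[M^{3/4},M]$, and the new value of $r^2M^{-2/3}$ is $1/(n\epsilon_2)$.

**A matrix of halfspaces.** Let $m=4^d$ be the largest power of four not exceeding $M/\ln M$ in the convex case, or $M^{4/3}/\ln^3M$ in the strongly convex case. Put $q=2d+1$, so that $q=\Theta(\ln M)$ and $q+2\le p$. Let $X=\{x\in\{\pm1\}^q:x_1=1\}$, which has $m$ elements, and let $W_{ix}=\operatorname{sign}(i^\top x)$ for $i,x\in X$.

Identify vectors indexed by $X$ with odd functions on the cube. The eigenvalues of the symmetric matrix $W$ are then $m$ times the odd-degree Fourier coefficients of majority. By [23, Theorem 5.19], their absolute values are
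$$\binom{2d}d\binom dj\Big/\binom{2d}{2j},\qquad 0\le j\le d.$$
Vandermonde's identity and log-concavity give $\binom{2d}{2j}\le q\binom dj^2$. Also $\binom{2d}d\ge4^d/q$ and $\binom dj\le2^d$. Hence
$$|Wv|\ge\frac{\sqrt m}{q^2}\,|v|\qquad(v\in\mathbb R^X).\tag{9}$$

**Parameters.** Set
$$k=\Big\lfloor\frac1{128q\epsilon_1}\Big\rfloor,\quad h=\Big\lceil\frac1{\epsilon_2}\Big\rceil,\quad \mu=\frac k{4n}=\Theta(r/q),\quad \sigma=\frac h{4n}=\Theta(r/M).$$
Choose $\kappa,\rho,t$ satisfying
$$\kappa\rho t=q^2\sigma\sqrt m.\tag{10}$$
In the convex case, fix $t=1$ and $\rho=1/32$. In the strongly convex case, fix $\kappa=1$ and $\rho=\mu/2$. In both cases,
$$\kappa,t\le1,\qquad \rho\le1/32,\qquad \sigma mt/q\le\mu/2,\qquad 2hm\le n/64.\tag{11}$$
Indeed, in the convex case $\kappa=O(q^2M^{-1/2})$, while $\sigma m/(q\mu)$ and $hm/n$ are $O(1/\ln M)$. In the strongly convex case, $t=O(q^3M^{-1/3})$, $\sigma mt/(q\mu)=O(q^3m^{3/2}/M^2)=o(1)$, and $hm/n=O(\ln^{-3}M)$.

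**The instance.** Write $\theta=(w,y,v)$, with $w,y\in\mathbb R$ and $v\in\mathbb R^q$. Further coordinates enter no record, and setting them to zero does not increase $f$. Take $g_1=(w^2+\kappa y^2)/2$ in the convex case and $g_1=|\theta|^2/2$ in the strongly convex case.

For $\alpha\in\mathbb R^{q+1}$ and $a\in\mathbb R$, consider the pair of records $(\frac12\pm8a,\mp\alpha/4)$. At $w=1/32$, their losses (1) sum to $\frac14|\alpha^\top(y,v)-a|$. For $i\in X$ and $s\in\{\pm1\}^X$, use the following records.

- Owner 2 holds $\lceil n/4\rceil$ anchor records $(\frac12,0,0)$.
- For each $x\in X$, owner 2 holds $h$ pairs representing $\frac14|t\,x^\top v/q+s_xy|$.
- For each $j\le q$, the dataset $D_1^i$ has $k$ pairs representing $\frac14|v_j-\rho i_j|$.
- All remaining records are $0$.

By (11), all records have $\ell_1$-norm at most one and fit in their datasets. At most $4m+4q+2\le2^p$ distinct records occur. The learner's datasets differ in at most $2qk\le1/(64\epsilon_1)\le n/64$ records.

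**Reduction to one coordinate.** The anchors and the term $w^2/2$ together exceed their value at $w=1/32$ by at least $|w-1/32|/32$. There are at most $n/32$ other nonzero records, each with a loss that is 1-Lipschitz in $w$. So setting $w=1/32$ does not increase $f$.

Next, set $v=\rho i$. This reduces the learner's terms by $\mu\|v-\rho i\|_1$. It increases the helper's terms by at most $(\sigma mt/q)\|v-\rho i\|_1$, and the regularizer by at most $(\mu/2)\|v-\rho i\|_1$. By (11), $f$ again does not increase.

Up to an additive constant, the remaining function is
$$\frac\kappa2y^2+\sigma\sum_{x\in X}\big|t\rho\,x^\top i/q+s_xy\big|.$$
Let $Y=Ws$. This function is at least its value at $0$ plus $\kappa y^2/2+\sigma Y_iy$. Since $|x^\top i|\ge1$, equality holds for $|y|\le t\rho/q$. By (10), that interval contains $-\sigma Y_i/\kappa$ whenever $|Y_i|\le q\sqrt m$. In that event,
$$f(\theta)-f^*\ge\frac{\sigma^2}{2\kappa}\Big(Y_i+\frac{\kappa y}\sigma\Big)^2.\tag{12}$$

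**Reconstruction.** Draw $s$ uniformly. Let $\hat y_i$ be the $y$-coordinate of the model $\hat\theta_i$ of Lemma 3. Let $\hat Y_i$ be $-\kappa\hat y_i/\sigma$ clipped to $[-q\sqrt m,q\sqrt m]$, and let $\hat s=W^{-1}\hat Y$.

Flipping one sign $s_x$ changes $2h\le4/\epsilon_2$ records. Given the transcript, the odds of $s_x=1$ therefore lie in $[e^{-4},e^4]$. It follows that $\mathbb E(\hat s_x-s_x)^2\ge c$ for every $x$. By (9),
$$\frac1m\sum_{i\in X}\mathbb E(\hat Y_i-Y_i)^2\ge\frac{cm}{q^4}.$$

By Hoeffding's inequality, the events $|Y_i|>q\sqrt m$ contribute at most $2e^{-q^2/2}(m+q\sqrt m)^2=o(1)$ to this average. Outside these events, clipping only reduces the error, and (12) applies. By Lemma 3, some pair $(i,s)$ has expected excess at least
$$\frac{c'\sigma^2m}{\kappa q^4}.$$

In the convex case, this is $\Omega(\sigma\sqrt m/q^6)=\Omega(rM^{-1/2}/\ln^7M)$. In the strongly convex case, it is $\Omega(r^2M^{-2/3}/\ln^7M)$. ∎
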